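\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\preccurlyeq}
\newcommand{\lam}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tm}{T_{\mathrm{mart}}}
\newcommand{\Ti}{T_{\mathrm{ind}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{On Bernstein Type Inequalities for Matrix Martingales without the Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein's inequality for $d\times d$ matrix martingales bounds the expected spectral measure averaged over all directions. We determine how much of it survives in one fixed direction. Assume Bernstein's moment condition with parameter $c$ and total conditional variance at most $vI$, where $c\le\sqrt v$, and consider levels $x\ge2\sqrt v$. For martingales, the best dimension-free tail bound is exactly Cantelli's $v/(v+x^2)$. As $d\to\infty$, it is asymptotically attained up to the level $(1-o(1))(\sqrt{2v\log d}+c\log d)$. For independent sums, the best dimension-free bound is $2v^2/(x^4+3v^2)$, within a factor $1+O(c/x)$, and tails of this order persist up to $(1-o(1))c\log d$. The last threshold is sharp: for independent sums we prove a Bernstein type inequality in the semidefinite order in which the dimension enters only as a shift by $(1+\eps)c\log d$.
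\end{abstract}

\section{Introduction}

Exponential inequalities turn information about single increments into tail bounds for their sum; see \cite{BDR} for an account. We recall Bernstein's inequality first. Let $X_1,\dots,X_n$ be independent centered real variables with total variance at most $v$, and suppose that $\E X_k^p\le\frac12p!\,c^{p-2}\E X_k^2$ for all integers $p\ge3$. Their sum $M_n$ satisfies
\[
\E e^{tM_n}\le e^{v\psi(t)},\qquad \psi(t)=\frac{t^2}{2(1-ct)},\qquad 0\le t<1/c .
\]
Hence $\PP(M_n\ge x)\le e^{-h(x)}$ for $x\ge0$, where
\begin{equation}\label{h}
h(x)=\sup_{0\le t<1/c}\big(tx-v\psi(t)\big)=\frac{x^2}{v+cx+\sqrt{v^2+2cvx}}\ge\frac{x^2}{2(v+cx)} .
\end{equation}
The inverse function of $h$ is $s\mapsto\sqrt{2vs}+cs$.

In this paper all random matrices are real symmetric. We write $A\bx B$ when $B-A$ is positive semidefinite, and $|A|=(A^2)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

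Tropp \cite{TUF} extended Bernstein's inequality to independent random matrices. Oliveira \cite{Oli} and Tropp \cite{TF} treated matrix martingales with bounded increments, and Tian \cite{Tian} treated matrix martingales under the moment condition. When the conditional variances add up to at most $vI$, Tian's supermartingale gives
\begin{equation}\label{trace}
\E\tr e^{tM_n}\le d\,e^{v\psi(t)},\qquad \PP\big(\lam(M_n)\ge x\big)\le d\,e^{-h(x)} .
\end{equation}
Versions with an intrinsic dimension, or with other assumptions on unbounded increments, are found in \cite{Min,KS,MR}. They too are proved by estimating traces.

Our question comes from one step in the proof of \cite[Theorem 2]{Tian}. There $M_{n-1}$ is separated from the last increment inside $\log\E[e^{tM_n}\mid\F_{n-1}]$, which is legitimate for commuting matrices. That theorem is unaffected, because Lieb's inequality can be applied to the increment alone. But the step suggests an improvement of \eqref{trace} which does hold for diagonal matrices:
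\begin{equation}\label{hope}
\E e^{tM_n}\bx e^{v\psi(t)}I,\qquad\text{and so}\qquad \E\ip{u}{\one_{[x,\infty)}(M_n)u}\le e^{-h(x)}
\end{equation}
for every fixed unit vector $u$. The last expectation is the mean squared overlap of $u$ with the eigenvectors whose eigenvalues are at least $x$. By \eqref{trace}, the bounds \eqref{hope} hold on average over any orthonormal basis. If they held for each $u$, the factor $d$ would merely be the cost of adding up $d$ directions. How much of \eqref{hope} is true?

It is well known that matrix moment generating functions do not multiply \cite{TM}. For Gaussian series, semidefinite bounds such as \eqref{hope} nevertheless hold; they go back to the moment estimates of Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Buc}. Brailovskaya and van Handel \cite{BvH} compare $\E\varphi(M_n)$ in norm with its Gaussian counterpart, for smooth $\varphi$ and independent summands of small norm. Wang and Ramdas \cite{WR} obtain supermartingales in the semidefinite order by using ordered products in place of $e^{tM_n}$. The closest negative result that we know is due to Hong and Mei \cite{HM}: the John--Nirenberg inequality in its classical form fails for noncommutative martingales. We have not found in the literature the optimal tails, their dependence on $d$, or a counterexample with independent summands under Bernstein's condition.

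We show that \eqref{hope} fails as badly as possible for martingales: only the bound given by the first two moments survives without a dimension factor. For independent sums, essentially only the bound given by the first four moments survives. In both cases we find, with its leading constant, the level at which polynomial decay ends.

Our examples couple $u$ to a random direction that carries a large eigenvalue, so that the spectral measure at $u$ is that of a $2\times2$ or $3\times3$ Jacobi matrix. The martingale example starts from the usual diagonal example for the factor $d$ \cite{TM}. For the inequality that matches the independent example, we let $M_n$ act on the Hoeffding decomposition \cite{Hoe} and split it into parts that raise, lower and preserve the degree. Such creation and annihilation operators are classical, and are applied to matrix concentration in \cite{Fock}. To handle unbounded summands we add a time-dependent weight, given by a trace exponential.

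\section{Main Results}

Fix $c,v>0$. Let $M_0=0,M_1,\dots,M_n$ be a $d\times d$ matrix martingale with finite moments of all orders. Put $X_k=M_k-M_{k-1}$ and $V_k=\E[X_k^2\mid\F_{k-1}]$. We call $M$ \emph{admissible} if, almost surely,
\begin{equation}\label{B}
\E[X_k^p\mid\F_{k-1}]\bx\frac{p!\,c^{p-2}}2V_k\qquad(1\le k\le n,\ p=3,4,\dots)
\end{equation}
and $\sum_{k}V_k\bx vI$. Condition \eqref{B} is the Bernstein condition of \cite{Tian}. It holds whenever $\|X_k\|\le c$. Define
\[
\Tm(d,x)=\sup\ \E\ip{u}{\one_{[x,\infty)}(M_n)u},
\]
the supremum being over all $n$, all admissible $M$ and all nonrandom unit vectors $u\in\R^d$. Let $\Ti(d,x)$ be the same supremum over sums of independent matrices with their natural filtration. Both quantities are nondecreasing in $d$, and we write $d=\infty$ for their limits.

\begin{theorem}[Martingales]\label{t1}
For each $\eps\in(0,1)$ there is $a_\eps>0$, depending only on $\eps$, such that for all $d\ge1$ and $c\le\sqrt v\le x$,
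\[
\min\Big\{\frac{(1-\eps)v}{v+x^2},\ a_\eps\,d\,e^{-(1+\eps)h(x)}\Big\}\le\Tm(d,x)\le\min\Big\{\frac v{v+x^2},\ d\,e^{-h(x)}\Big\}.
\]
In particular $\Tm(\infty,x)=v/(v+x^2)$ in this range. This equality remains true if we also require $\|X_k\|\le c$ for all $k$.
\end{theorem}

Since $\ip{u}{\one_{[x,\infty)}(M_n)u}\le\one\{\lam(M_n)\ge x\}$, the lower bound applies to the probability in \eqref{trace} as well. Thus the factor $d$ and the rate $h$ are needed even for one direction chosen in advance. As $h$ is convex, Cantelli's bound is attained within a factor $1-\eps$ for
\[
\sqrt v\le x\le(1-\eps)\big(\sqrt{2v\log d}+c\log d\big)
\]
once $d$ is large in terms of $\eps$. This is essentially the whole range in which the tail bound \eqref{trace} is vacuous.

Independence changes the power of $x$, but does not restore \eqref{hope}.

\begin{theorem}[Independent sums]\label{t2}
Let $c\le\sqrt v$ and $x\ge2\sqrt v$. Then
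\begin{equation}\label{four}
\frac{2v^2}{x^4+3v^2}\le\Ti(\infty,x)\le\frac{2v^2}{x^4+3v^2}\Big(1+\frac{23c}x\Big)^2 .
\end{equation}
Moreover, for each $\eps\in(0,1)$ there is $C_\eps$, depending only on $\eps$, such that
\begin{equation}\label{finite}
\Ti(d,x)\ge(1-\eps)\frac{v^2}{x^4}\qquad\text{whenever}\qquad d\ge C_\eps\,(v/c^2)^3e^{x/c}.
\end{equation}
\end{theorem}

Because $(v/c^2)^3\le(x/c)^6$, the bound \eqref{finite} covers all $2\sqrt v\le x\le(1-\eps)c\log d$ once $d$ is large in terms of $\eps$. The next theorem shows that exponential decay sets in just after $c\log d$.

\begin{theorem}[Bernstein's inequality in the semidefinite order]\label{t3}
Let $c,v>0$, $0<\eps\le1$ and $R=18c/\eps$. Every admissible sum of independent $d\times d$ matrices satisfies
\begin{equation}\label{mgf}
\E e^{tM_n}\bx d^{(1+\eps)ct}\exp\Big(\frac{vt^2}{2(1-Rt)}\Big)I,\qquad0\le t<1/R .
\end{equation}
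Consequently, for all $y>0$,
\begin{equation}\label{shift}
\Ti\big(d,\ (1+\eps)c\log d+y\big)\le\exp\Big(-\frac{y^2}{2(v+Ry)}\Big).
\end{equation}
\end{theorem}

The term $\sqrt{2v\log d}$, which martingales require, is absent from \eqref{shift}. The power of $d$ in \eqref{mgf} cannot be lowered below $ct$. Indeed, fix $c\le\sqrt v$ and $t>0$, and take $x=c\log d-O(1)$ in \eqref{finite}. This gives sums for which $\|\E e^{tM_n}\|$ is at least a constant times $d^{ct}/\log^4d$. We do not claim that the value of $R$ is optimal.

\section{Proof of Main Results}

Dividing $M$, $c$ and $x$ by $\sqrt v$, we assume from now on that $v=1$. For vectors $y,z$ we write $y\odot z=yz^{\mathsf T}+zy^{\mathsf T}$. A \emph{sign} is a uniform random element of $\{-1,1\}$. We begin with four lemmas. The first collects standard facts.

\begin{lemma}[see \cite{TUF}]\label{tools}
Let $A,B$ be fixed symmetric matrices and $Z$ a random one with $\E e^{\|Z\|}<\infty$.
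\begin{enumerate}
\item[(i)] If $A\bx B$, then $\tr e^A\le\tr e^B$. If in addition $A$ is positive definite, then $\log A\bx\log B$.
\item[(ii)] (Golden--Thompson) $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item[(iii)] (Lieb, Tropp) $\E\tr e^{A+Z}\le\tr\exp(A+\log\E e^Z)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{mom}
Let $X_1,\dots,X_n$ be the increments of an admissible independent sum. Then $V_k\bx12c^2I$. If $0<\theta<1/c$ and $K=(1-c\theta)^{-4}$, then for all $y\in\R^d$,
\[
\E e^{\theta|X_k|}\bx KI,\qquad\sum_k\E\big[\|X_ky\|^2e^{\theta|X_k|}\big]\bx K\|y\|^2I .
\]
\end{lemma}

\begin{proof}
The first claim follows from $V_k^2\bx\E X_k^4\bx12c^2V_k$. For odd $p\ge3$ we have $2|X_k|^p\bx pcX_k^{p-1}+(pc)^{-1}X_k^{p+1}$. So \eqref{B} gives, for every $p\ge2$,
\begin{equation}\label{abs}
\E|X_k|^p\bx\frac76\cdot\frac{p!\,c^{p-2}}2V_k\bx7\,p!\,c^pI .
\end{equation}
Also $\E|X_k|\bx\sqrt{12}\,cI$. Put $a=c\theta$, so that $K=\sum_{j\ge0}\binom{j+3}3a^j$. Then
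\[
\|\E e^{\theta|X_k|}\|\le1+\sqrt{12}\,a+7\sum_{j\ge2}a^j\le K .
\]
For unit vectors $y,z$ and $j\ge1$, Jensen's inequality for spectral measures gives
\[
\|X_ky\|^2\ip z{|X_k|^jz}\le\ip y{|X_k|^{j+2}y}^{2/(j+2)}\ip z{|X_k|^{j+2}z}^{j/(j+2)} .
\]
Take expectations and sum over $k$. By H\"older's inequality and \eqref{abs}, the result is at most $\frac7{12}(j+2)!\,c^j$. Therefore
\[
\sum_k\E\big[\|X_ky\|^2\ip z{e^{\theta|X_k|}z}\big]\le1+\frac76\sum_{j\ge1}\binom{j+2}2a^j\le K.\qedhere
\]
\end{proof}

The next lemma is a Cram\'er type lower bound which is uniform in $c$.

\begin{lemma}\label{scalar}
For $0<\delta\le1/4$ there is $b_\delta>0$ with the following property. For all $0<c\le1$ and $\lambda\ge0$, there is a finite sum $Y$ of independent centered real variables satisfying \eqref{B} such that $\E Y^2\le1-\delta$ and
\[
\PP\big(\lambda\le Y\le(1+\delta)\lambda\big)\ge b_\delta\,e^{-(1+5\delta)h(\lambda)} .
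\]
\end{lemma}

\begin{proof}
Let $Y_\infty$ be a centered compound Poisson variable with intensity $1/(2c^2)$ and exponential jumps of mean $c$. Its cumulant generating function is $\psi$. Let $z\ge z_0=(64/\delta^2)^2$, and choose $t$ with $\psi'(t)=(1+\delta/2)z$. Under the law tilted by $e^{tY_\infty-\psi(t)}$, the mean is $\psi'(t)$ and the variance is
\[
\psi''(t)=(1+2c\psi'(t))^{3/2}\le8z^{3/2}.
\]
By Chebyshev's inequality the tilted law gives mass at least $1/2$ to the open interval $U=(z,(1+\delta)z)$. Hence
\[
\PP(Y_\infty\in U)\ge\tfrac12e^{\psi(t)-t(1+\delta)z}\ge\tfrac12e^{-h((1+\delta)z)} .
\]

For large $n$, put $r=1/(2c^2n)$, $\kappa=(1-r/2)/(1+r)$ and $\xi=\kappa c(\zeta-r)$. Here $\zeta$ is a standard exponential variable with probability $r$, and is zero otherwise. Then $\E\xi=0$ and $\E\xi^2=\kappa^2c^2r(2-r)\le1/n$. For $p\ge3$,
\[
\E|\xi|^p\le\kappa^pc^p(r\,p!+r^p)\le\kappa^3(1+r)\,r\,p!\,c^p=\tfrac12p!\,c^{p-2}\E\xi^2 .
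\]
The sum $Y_n$ of $n$ independent copies of $\xi$ converges in law to $Y_\infty$. So $\PP(Y_n\in U)\ge\frac13e^{-h((1+\delta)z)}$ for some $n$.

Take $z=\max\{z_0,\lambda/\sqrt{1-\delta}\}$ and $Y=(\lambda/z)Y_n$. Multiplication by a number in $[0,1]$ preserves \eqref{B}. If $z=z_0$, then $h((1+\delta)z)\le2z_0^2$. Otherwise, since $h(y)/y^2$ decreases,
\[
h((1+\delta)z)\le\frac{(1+\delta)^2}{1-\delta}h(\lambda)\le(1+5\delta)h(\lambda).
\]
Thus $b_\delta=\frac13e^{-2z_0^2}$ works.
\end{proof}

The last lemma shows that \eqref{B} tolerates a large eigenvalue, provided its eigenspace is well spread out.

\begin{lemma}\label{repair}
Let $L\ge0$, $0<\kappa<1$ and $N\ge12\kappa^{-1}e^{L/c}$. Let $X=B+LP$, where $B$ is a centered random matrix with $\|B\|\le c$, and $P$ is a random orthogonal projection with $BP=0$ and $\E P\bx I/N$. By changing $X$ on an independent event of probability $\kappa$, one obtains a centered matrix $\widetilde X$ which satisfies \eqref{B} and $\E\widetilde X^2\bx\E B^2+\kappa c^2I$.
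\end{lemma}

\begin{proof}
For $p\ge1$ we have $X^p=B^p+L^pP$. Since $L^p\le p!\,c^pe^{L/c}$,
\[
L^p\,\E P\bx\tfrac{\kappa}{12}\,p!\,c^pI .
\]
In particular $\|\E X\|\le\kappa c/12$. On the independent event, replace $X$ by $Z=-\frac{1-\kappa}\kappa\E X+\frac c2\sigma I$, where $\sigma$ is an independent sign. Then $\E\widetilde X=0$, $\|Z\|\le7c/12$ and $\frac14c^2I\bx\E Z^2$. The variance
\[
V=\E\widetilde X^2=(1-\kappa)(\E B^2+L^2\E P)+\kappa\E Z^2
\]
satisfies $\frac14\kappa c^2I\bx V\bx\E B^2+\kappa c^2I$. For $p\ge3$ it follows that
\[
\E\widetilde X^p\bx c^{p-2}V+\tfrac\kappa{12}\,p!\,c^pI\bx\big(1+\tfrac{p!}3\big)c^{p-2}V\bx\tfrac{p!}2c^{p-2}V.\qedhere
\]
\end{proof}

We now turn to the theorems.

\begin{proof}[\bf Proof of Theorem \ref{t1}]
\emph{Upper bound.} The probability measure $\mu(D)=\E\ip u{\one_D(M_n)u}$ has mean zero and second moment $\sum_k\E\ip u{V_ku}\le1$. Cantelli's inequality gives $\mu([x,\infty))\le1/(1+x^2)$.

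The other bound is the argument of \cite{TF,Tian}. By \eqref{B},
\[
\E[e^{tX_k}\mid\F_{k-1}]\bx I+\psi(t)V_k\bx e^{\psi(t)V_k}.
\]
Apply Lemma \ref{tools}(iii) and (i) conditionally, with $Z=tX_k$ and $A=tM_{k-1}-\psi(t)\sum_{j\le k}V_j$. This shows that $\tr\exp(tM_k-\psi(t)\sum_{j\le k}V_j)$ is a supermartingale, and \eqref{trace} follows. Now optimize $t$ in $\mu([x,\infty))\le e^{-tx}\E\tr e^{tM_n}$.

\emph{Lower bound.} Put
\[
\delta=\eps/6,\qquad m=\lceil1/\delta\rceil+1,\qquad q=b_\delta e^{-(1+5\delta)h(x)} .
\]
If $d\le m$, take $M_n=YI$ with $Y$ from Lemma \ref{scalar} at $\lambda=x$. This gives $\Tm(d,x)\ge q\ge dq/m$, which suffices. Let $d>m$, and put $N=\lfloor(d-1)/m\rfloor\ge d/(2m)$. Fix a unit vector $u$ and mutually orthogonal $m$-dimensional subspaces $H_1,\dots,H_N$ of $u^\perp$. The martingale runs in two stages.

Let $\lambda=x-1/x\ge0$, and take independent copies $Y^{(1)},\dots,Y^{(N)}$ of the sum in Lemma \ref{scalar}. In the first stage, $M_k$ acts on $H_i$ as the $k$th partial sum of $Y^{(i)}$, and vanishes on the complement of these subspaces. Condition \eqref{B} holds, and the variances add up to at most $(1-\delta)(I-uu^{\mathsf T})$. Let $G$ be the event that some $Y^{(i)}$ lies in $[\lambda,(1+\delta)\lambda]$. Then
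\[
\PP(G)\ge1-e^{-Nq}\ge\frac{Nq}{1+Nq}\ge\min\{1-\delta,\ \delta Nq\}.
\]

Off $G$, all later increments are zero. On $G$, let $i$ be the first index with this property, and put $r=\lceil c^{-2}\rceil$ and $w_0=0$. For $j=1,\dots,r$, choose $\Delta_j$ uniformly from the sphere of radius $r^{-1/2}$ in $H_i\cap w_{j-1}^\perp$. Set $w_j=w_{j-1}+\Delta_j$, and add the increment $u\odot\Delta_j$ to the martingale. This increment is conditionally centered and has norm $r^{-1/2}\le c$. Its square is $r^{-1}uu^{\mathsf T}+\Delta_j\Delta_j^{\mathsf T}$. Since $\dim(H_i\cap w_{j-1}^\perp)\ge1/\delta$, the conditional variances of the second stage add up to at most $uu^{\mathsf T}+\delta(I-uu^{\mathsf T})$. The whole martingale is therefore admissible.

By Pythagoras' theorem $\|w_r\|=1$. On $G$, the terminal matrix preserves the plane with orthonormal basis $u,w_r$, and acts on it as
\[
\begin{pmatrix}0&1\\1&Y^{(i)}\end{pmatrix}.
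\]
The positive eigenvalue $z$ solves $z-1/z=Y^{(i)}$, so $x\le z\le(1+\delta)x$. Its eigenvector is $(1,z)$, so the spectral measure at $u$ has mass $1/(1+z^2)$ at $z$. Thus
\[
\Tm(d,x)\ge\frac{\PP(G)}{(1+\delta)^2(1+x^2)}\ge\frac{\min\{1-\delta,\ \delta dq/(2m)\}}{(1+\delta)^2(1+x^2)} .
\]
We have $(1-\delta)(1+\delta)^{-2}\ge1-\eps$. Also $x\le\sqrt{2h(x)}+h(x)$, so $(1+x^2)e^{-\delta h(x)}$ is bounded in terms of $\delta$ alone. The lower bound follows.

For the last assertion, replace $Y$ by a sum of $n'$ independent signs multiplied by $\lambda/n'$. For large $n'$ its increments are at most $c$ in absolute value, its variance is at most $1-\delta$, and it equals $\lambda$ with positive probability. So $\PP(G)\to1$ as $d\to\infty$. Then let $\delta\to0$.
\end{proof}

For independent summands we use the Hoeffding decomposition. Let $\E_k$ denote integration over $X_k$ alone. For a square integrable $\R^d$-valued function $f$ of $X_1,\dots,X_n$ and $A\subseteq[n]=\{1,\dots,n\}$, put
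\[
f_A=\prod_{k\in A}(1-\E_k)\prod_{k\notin A}\E_k\,f .
\]
Then $f=\sum_Af_A$, and the terms are orthogonal for the norm $\|f\|_2=(\E\|f\|^2)^{1/2}$. The term $f_A$ depends only on $(X_k)_{k\in A}$, and $\E_kf_A=0$ for $k\in A$. Its \emph{degree} is the cardinality $|A|$.

\begin{proof}[\bf Proof of Theorem \ref{t2}]
\emph{Step 1: the common scheme of the two examples.} For $0<\alpha\le1$ and $0<\beta\le\sqrt2$, put
\begin{equation}\label{J}
J=\begin{pmatrix}0&\alpha&0\\\alpha&0&\beta\\0&\beta&\lambda\end{pmatrix},\qquad\lambda=x-\frac{\beta^2x}{x^2-\alpha^2}.
\end{equation}
Since $x\ge2$, we have $0\le\lambda\le x$. The vector $(1,\ x/\alpha,\ (x^2-\alpha^2)/(\alpha\beta))$ is an eigenvector of $J$ with eigenvalue $x$. So the spectral measure of $J$ at the first basis vector gives the point $x$ the mass
\[
\omega(\alpha,\beta)=\Big(1+\frac{x^2}{\alpha^2}+\frac{(x^2-\alpha^2)^2}{\alpha^2\beta^2}\Big)^{-1}.
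\]

Given $0<\delta\le1/4$ and $L\ge0$, put
\[
n=\Big\lceil\frac1{\delta c^2}\Big\rceil,\qquad b=\sqrt{\frac{1-\delta}n}\le c,\qquad\alpha=b\sqrt n,\qquad N=\Big\lceil\frac{12n}\delta e^{L/c}\Big\rceil .
\]
Take signs $\sigma_k$ and uniform labels $\iota_k\in[N]$ for $k\in[n]$, all independent. We will construct matrices $B_k$ and projections $P_k$, depending only on $(\sigma_k,\iota_k)$, such that
\begin{equation}\label{req}
\E B_k=0,\qquad\|B_k\|\le b,\qquad B_kP_k=0,\qquad\E P_k\bx I/N .
\end{equation}
In addition, $S=\sum_k(B_k+LP_k)$ will always act as $J$ on an invariant subspace with orthonormal basis $u,u_1,u_2$, where $u$ is nonrandom.

Apply Lemma \ref{repair} independently to each summand, with $\kappa=\delta/n$. The new variances add up to at most $(1-\delta+\delta c^2)I\bx I$, so the new sum is admissible. It equals $S$ with probability at least $1-\delta$. Hence, in the dimension $d$ of the construction,
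\begin{equation}\label{scheme}
\Ti(d,x)\ge(1-\delta)\,\omega(\alpha,\beta).
\end{equation}

\emph{Step 2: proof of \eqref{finite}.} Let $\beta=b\sqrt{n-1}$ and $L=\lambda$. Take an orthonormal basis consisting of $u$, the vectors $e_{k,i}$, and the vectors $e_{k,i,l}$, where $k,l\in[n]$, $l\ne k$ and $i\in[N]$. The dimension is $1+n^2N$. Define
\[
B_k=b\sigma_k\Big(u\odot e_{k,\iota_k}+\sum_{l\ne k}\sum_{j=1}^Ne_{l,j}\odot e_{l,j,k}\Big),\qquad
P_k=\sum_{l\ne k}e_{k,\iota_k,l}\,e_{k,\iota_k,l}^{\mathsf T}.
\]
For fixed $k$, different terms of $B_k$ and $P_k$ involve different basis vectors, and each basis vector lies in the range of $P_k$ with probability at most $1/N$. This proves \eqref{req}. We have
\[
Se_{k,\iota_k}=b\sigma_ku+b\sum_{l\ne k}\sigma_le_{k,\iota_k,l},\qquad
Se_{k,\iota_k,l}=b\sigma_le_{k,\iota_k}+Le_{k,\iota_k,l}.
\]
Therefore the unit vectors
\[
u_1=\frac1{\sqrt n}\sum_k\sigma_ke_{k,\iota_k},\qquad u_2=\frac1{\sqrt{n(n-1)}}\sum_{k}\sum_{l\ne k}\sigma_k\sigma_le_{k,\iota_k,l}
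\]
satisfy
\begin{equation}\label{three}
Su=\alpha u_1,\qquad Su_1=\alpha u+\beta u_2,\qquad Su_2=\beta u_1+\lambda u_2,
\end{equation}
as required. Since $\beta\le\alpha\le1$,
\[
\frac1{\omega(\alpha,\beta)}=\frac{x^4}{\alpha^2\beta^2}+\Big(\frac{x^2}{\alpha^2}-\frac{x^2}{\beta^2}\Big)+\frac{\alpha^2+\beta^2-x^2}{\beta^2}\le\frac{x^4}{\alpha^2\beta^2}\le\frac{x^4}{(1-\delta)^3}.
\]
Take $\delta=\eps/4$ in \eqref{scheme}. As $L\le x$, the dimension is at most $C_\eps c^{-6}e^{x/c}$. This proves \eqref{finite}.

\emph{Step 3: the lower bound in \eqref{four}.} In Step 2 the vectors $B_kB_lu$ and $B_lB_ku$ were orthogonal. We gain a factor $2$ by making them almost parallel. Fix $0<\varphi<\pi/2$, and let
\[
\beta=b\sqrt{2(n-1)}\cos\varphi,\qquad L=\frac{\lambda}{2\sin^2\varphi}.
\]
For $r,s\in[n]\times[N]$, write $r\sim s$ if their first coordinates differ. Take an orthonormal basis consisting of $u$, one vector $e_r$ for each $r$, and two vectors $g_{rs},g'_{rs}$ for each unordered pair with $r\sim s$. We use the conventions $g_{sr}=g_{rs}$ and $g'_{sr}=-g'_{rs}$. Put
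\[
a_{rs}=\cos\varphi\,g_{rs}+\sin\varphi\,g'_{rs},\qquad a'_{rs}=\sin\varphi\,g_{rs}-\cos\varphi\,g'_{rs}.
\]
These two vectors are orthonormal, and
\begin{equation}\label{sym}
a_{rs}+a_{sr}=2\cos\varphi\,g_{rs},\qquad a'_{rs}+a'_{sr}=2\sin\varphi\,g_{rs}.
\end{equation}
With $r_k=(k,\iota_k)$, define
\[
B_k=b\sigma_k\Big(u\odot e_{r_k}+\sum_{s\sim r_k}e_s\odot a_{r_ks}\Big),\qquad P_k=\sum_{s\sim r_k}a'_{r_ks}(a'_{r_ks})^{\mathsf T}.
\]
For fixed $k$ the vectors occurring here are orthonormal, and the $N$ possible values of $P_k$ have orthogonal ranges. So \eqref{req} holds. Using \eqref{sym}, we find
\begin{align*}
Se_{r_l}&=b\sigma_lu+b\sum_{k\ne l}\sigma_ka_{r_kr_l},\\
Sg_{r_kr_l}&=b\cos\varphi\,(\sigma_ke_{r_l}+\sigma_le_{r_k})+2L\sin^2\varphi\,g_{r_kr_l}.
\end{align*}
By \eqref{sym} again, \eqref{three} holds with
\[
u_1=\frac1{\sqrt n}\sum_k\sigma_ke_{r_k},\qquad u_2=\binom n2^{-1/2}\sum_{k<l}\sigma_k\sigma_lg_{r_kr_l}.
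\]
As $\delta,\varphi\to0$, the right side of \eqref{scheme} tends to $\omega(1,\sqrt2)=2/(x^4+3)$.

\emph{Step 4: the upper bound in \eqref{four}.} Let now $S=\sum_kX_k$ be any admissible independent sum and $u$ a unit vector. Put $W=\sum_kV_k$ and $\nu=\ip u{Wu}\le1$. If each $y_k$ is a centered square integrable function of $X_k$, then by orthogonality
\begin{equation}\label{two}
\Big\|\sum_{k\ne l}X_ly_k\Big\|_2^2=\sum_{k<l}\|X_ly_k+X_ky_l\|_2^2\le2\sum_{k\ne l}\E\ip{y_k}{V_ly_k}\le2\sum_k\|y_k\|_2^2 .
\end{equation}
Write $S^2u=Wu+g+f$, where
\[
g=\sum_kg_k,\qquad g_k=(X_k^2-V_k)u,\qquad f=\sum_{k\ne l}X_lX_ku .
\]
Then $\|f\|_2^2\le2\nu$ by \eqref{two}, and $\sum_k\|g_k\|_2^2\le12c^2$ by \eqref{B}.

We bound $Sg$ degree by degree. The part of degree $0$ is $\sum_k\E X_kg_k$, whose squared norm is at most $12c^2$ by the Cauchy--Schwarz inequality. The part of degree $2$ has squared norm at most $24c^2$ by \eqref{two}. By \eqref{B} and Lemma \ref{mom}, the part of degree $1$ has squared norm at most
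\[
\sum_k\|X_kg_k\|_2^2\le2\sum_k\ip u{(\E X_k^6+V_k^3)u}\le2(360+144)c^4 .
\]
Since $c\le1$, we get $\|Sg\|_2^2\le1044c^2$.

As in the classical Chebyshev--Markov inequalities, we test against a kernel polynomial, here that of the normal law:
\[
Q(y)=q_0+xy+q_2y^2,\qquad q_0=\frac{3-x^2}2,\qquad q_2=\frac{x^2-1}2 .
\]
It increases on $[x,\infty)$, and $Q(x)=1+x^2+2q_2^2=(x^4+3)/2\ge q_0^2$. We have $Q(S)u=F+q_2g$, where $F=(q_0u+q_2Wu)+xSu+q_2f$. The three terms of $F$ have degrees $0$, $1$ and $2$. Since $\|Wu\|^2\le\nu$ and $q_0+q_2=1$,
\[
\|F\|_2^2\le q_0^2+\nu(2q_0q_2+3q_2^2+x^2)=(1-\nu)q_0^2+\nu Q(x)\le Q(x).
\]
Put $\Pi=\one_{[x,\infty)}(S)$, so that $\E\ip u{\Pi u}=\|\Pi u\|_2^2$ and $\|\Pi g\|_2\le\|Sg\|_2/x$. Then
\[
Q(x)\|\Pi u\|_2^2\le\E\ip{\Pi u}{Q(S)u}\le\|\Pi u\|_2\Big(\sqrt{Q(x)}+q_2\frac{\sqrt{1044}\,c}x\Big).
\]
Finally $q_2\le\sqrt{Q(x)/2}$ and $\sqrt{522}<23$, which gives the upper bound.
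\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
Write $S=M_n$, and fix a unit vector $u$ and $0<t<1/R$. Put
\[
\theta=\frac1{(1+\eps)c},\qquad K=(1-c\theta)^{-4},\qquad\rho=\frac{8c}\eps .
\]
Then $2t\le\theta$, $\rho+10c\le R$ and $\theta^{-1}\log K\le4c/(1-c\theta)\le\rho$. Below, $s\in[0,t]$ and $\tau=t-s$. We abbreviate $A\cup\{k\}$ and $A\setminus\{k\}$ to $A+k$ and $A-k$.

\emph{Step 1: the weights.} For $A\subseteq[n]$ define
\[
\ell_A=\frac1\theta\log\tr\exp\Big(\theta\sum_{k\in A}|X_k|\Big),\qquad w_A=e^{2\tau\ell_A}.
\]
Then $\ell_\emptyset=\theta^{-1}\log d$ and $\sum_{k\in A}X_k\bx\ell_AI$. For $k\notin A$ and any vector $y$ depending only on $(X_j)_{j\in A}$, we claim that
\begin{equation}\label{w}
w_A\le w_{A+k},\qquad\E_kw_{A+k}\le e^{2\rho\tau}w_A,\qquad\sum_{k\notin A}\E_k\big[\|X_ky\|^2w_{A+k}\big]\le e^{2\rho\tau}\|y\|^2w_A .
\end{equation}
The first inequality is Lemma \ref{tools}(i). By Lemma \ref{tools}(ii) and Lemma \ref{mom},
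\[
\E_ke^{\theta\ell_{A+k}}\le Ke^{\theta\ell_A},\qquad\sum_{k\notin A}\E_k\big[\|X_ky\|^2e^{\theta\ell_{A+k}}\big]\le K\|y\|^2e^{\theta\ell_A}.
\]
Now $w_A=(e^{\theta\ell_A})^\gamma$ with $\gamma=2\tau/\theta\in[0,1]$, and $\sum_{k\notin A}\E_k\|X_ky\|^2\le\|y\|^2$. H\"older's inequality gives the other two claims, because $K^\gamma\le e^{2\rho\tau}$.

\emph{Step 2: a differential inequality.} Let $f=e^{sS}u$, and define $\phi_m\ge0$ by
\[
\phi_m(s)^2=\sum_{|A|=m}\E\big[w_A\|f_A\|^2\big],\qquad\phi_{-1}=\phi_{n+1}=0 .
\]
To justify differentiation, put $\Gamma=\sum_k\|X_k\|$. By Lemma \ref{mom} and independence, $\E e^{\theta'\Gamma}<\infty$ for all $\theta'<1/c$. The vector $e^{\tau\ell_A}f_A$ and its derivative in $s$ are bounded in norm by $C(1+\Gamma)e^{t\Gamma}$, where $C$ is nonrandom and does not depend on $s$. This bound is square integrable since $2t<1/c$. So we may differentiate under the expectation, and each $\phi_m$ is Lipschitz.

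If $k\notin A$, then $X_kf_A$ is a Hoeffding component indexed by $A+k$. If $k\in A$, it splits into $(1-\E_k)X_kf_A$ and $\E_k[X_kf_A]$, which are indexed by $A$ and $A-k$. Hence
\[
\partial_sf_A=(Sf)_A=\sum_{k\in A}X_kf_A+\sum_{k\in A}X_kf_{A-k}+\sum_{k\notin A}\E_k[X_kf_{A+k}]-\sum_{k\in A}\E_k[X_kf_A].
\]
We insert these four sums into
\[
\tfrac12(\phi_m^2)'=\sum_{|A|=m}\E\big[w_A\big(\ip{f_A}{\partial_sf_A}-\ell_A\|f_A\|^2\big)\big].
\]
The first sum, together with the term $-\ell_A\|f_A\|^2$, contributes at most $0$. This cancellation is the purpose of the weights.

For the second sum, the Cauchy--Schwarz inequality and \eqref{w} give
\[
\sum_{|A|=m}\E\Big[w_A\Big\|\sum_{k\in A}X_kf_{A-k}\Big\|^2\Big]\le m\sum_{|D|=m-1}\sum_{k\notin D}\E\big[w_{D+k}\|X_kf_D\|^2\big]\le me^{2\rho\tau}\phi_{m-1}^2 .
\]
So it contributes at most $e^{\rho\tau}\sqrt m\,\phi_m\phi_{m-1}$.

The third sum contributes
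\[
\sum_{|A|=m}\sum_{k\notin A}\E\big[w_A\ip{X_kf_A}{f_{A+k}}\big]\le\phi_m\Big(\sum_{|A|=m}\sum_{k\notin A}\E\big[w_A\|f_{A+k}\|^2\big]\Big)^{1/2}.
\]
Since $w_A\le w_{A+k}$, this is at most $\sqrt{m+1}\,\phi_m\phi_{m+1}$.

For the fourth sum, $V_k\bx12c^2I$ implies $\|\E_k[X_kf_A]\|^2\le12c^2\,\E_k\|f_A\|^2$. Neither side depends on $X_k$, so \eqref{w} yields
\[
\E\big[w_A\|\E_k[X_kf_A]\|^2\big]\le12c^2e^{2\rho\tau}\E\big[w_{A-k}\|f_A\|^2\big]\le100c^2\,\E\big[w_A\|f_A\|^2\big].
\]
Here we used $\rho\tau\le1$ and $12e^2<100$. The fourth sum thus contributes at most $10cm\phi_m^2$.

Altogether, for almost every $s$,
\begin{equation}\label{ode}
\phi_m'\le e^{\rho\tau}\sqrt m\,\phi_{m-1}+10cm\,\phi_m+\sqrt{m+1}\,\phi_{m+1}.
\end{equation}
This includes the set where $\phi_m=0$, because $\phi_m'=0$ almost everywhere on it.

\emph{Step 3: summing over the degrees.} Let $\eta=\tau e^{10c\tau}$, so that $d\eta/d\tau\ge1+10c\eta$. Define
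\[
\Psi(s)=\phi_0(s)+\sum_{m=1}^n\frac{\eta^m}{\sqrt{m!}}\,\phi_m(s).
\]
Using \eqref{ode} and collecting the coefficient of each $\phi_m$, we obtain almost everywhere
\[
\Psi'\le e^{\rho\tau}\eta\,\Psi+\Big(1+10c\eta-\frac{d\eta}{d\tau}\Big)\sum_{m=1}^n\frac{m\,\eta^{m-1}}{\sqrt{m!}}\,\phi_m\le\tau e^{R\tau}\Psi .
\]
At $s=0$ the function $f=u$ is constant, so $\Psi(0)=e^{t\ell_\emptyset}=d^{t/\theta}$. At $s=t$ we have $\eta=0$, so $\Psi(t)=\|\E e^{tS}u\|$. By Gronwall's inequality,
\[
\|\E e^{tS}u\|\le d^{t/\theta}\exp\Big(\frac{t^2e^{Rt}}2\Big)\le d^{(1+\eps)ct}\exp\Big(\frac{t^2}{2(1-Rt)}\Big).
\]
Since $u$ was arbitrary, this is \eqref{mgf}. To get \eqref{shift}, use $\one_{[x,\infty)}(S)\bx e^{-tx}e^{tS}$ with $x=(1+\eps)c\log d+y$ and $t=y/(1+Ry)$.
\end{proof}

\end{document}
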